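# LQG Graphon Mean Field Games: Optimal Complexity of Linear Fixed Point Schemes beyond Contraction

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Gao, Caines and Huang compute equilibria of linear quadratic Gaussian graphon mean field games (LQG-GMFG) by fixed point iterations under a contraction condition $\mathrm L_0<1$, and by an operator Riccati equation whenever that equation is solvable. This paper determines the cost of extending the first method to all games covered by the second. We consider schemes that combine best responses linearly, with arbitrary memory and with weights that are fixed in advance and treat all state coordinates alike. Let $T$ be the horizon and let $\rho$ bound the normalized Riccati solution. For every nonzero graphon, large $\rho$ and $\varepsilon\to0$, the optimal worst-case number of best responses needed for accuracy $\varepsilon$ is $\Theta(e^{\pi\rho T/2}\log(1/\varepsilon))$, with constants depending only on $T$ and a coefficient bound. The cost remains exponential in $\rho$ under the restriction $\mathrm L_0\le L$, for every $L>1$. The optimum is attained by a decentralized iteration whose damping factor grows exponentially along the horizon. We also give a lower bound, in terms of the graphon eigenvalues, for scalar damping profiles tuned to one known game.

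***Index Terms*—** Graphon mean field games, fixed point iterations, Riccati equations, lower bounds.

## I. Introduction

Graphon mean field games model strategic decisions in large populations coupled over heterogeneous networks [2]. For the linear quadratic Gaussian case, Gao, Caines and Huang [1] give two solution methods. The first iterates the best response map and converges when an explicit constant $\mathrm L_0(\mathbf M)$ is less than one. Each node can run it by observing its own mean field. The second solves a non-symmetric operator Riccati equation, which splits into one matrix equation for each distinct eigenvalue of the graphon $\mathbf M$. Contraction implies Riccati solvability [1, Prop. 7], as Huang and Zhou [3] had shown for classical mean field games. It is natural to ask whether the first method can be extended to all Riccati-solvable games, and at what cost.

Beyond contraction, convergence results for best response and related iterations typically rely on potential or monotone structure [4]–[6]. The loss of local contraction for Picard iterations is examined in [7]. The work closest to ours is that of Chassagneux, Crisan and Delarue [8]. Assuming a regular decoupling field, they solve McKean–Vlasov forward-backward equations by nesting $J$ Picard iterations on each of $N$ short intervals. The cost is $O(J^N)$, and they identify its exponential growth in the horizon as the main drawback of the method. We are not aware of an earlier lower bound of this type. The exponential bounds of [9] concern nonlinear maps in growing dimension, whereas our hard instances are linear and have two states.

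The proofs use two classical ideas. The first is potential theory for polynomial iterations [10] (see [11] for lower bounds on linear methods in static games), combined with the half-strip estimate that also limits analytic continuation [12]. The second is due to Fisher and Fuller [13]: a matrix with nonzero nested principal minors can be stabilized by a steeply graded diagonal matrix. Riccati solvability is a continuous-time counterpart of their condition, in the spirit of Gohberg–Krein factorization [14].

The contributions are as follows:

- a lower bound of order $e^{\pi\rho T/2}\log(1/\varepsilon)$ for linear schemes with fixed weights (Definition 2), which remains exponential arbitrarily close to the contraction threshold (Theorem 1);
- a damped iteration that converges for every Riccati-solvable game and attains this order (Theorem 2);
- a lower bound for any fixed scalar damping profile, even one chosen with full knowledge of the game, in which each distinct positive eigenvalue of the graphon costs a factor of order $\rho^2$ (Theorem 3).

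Appendix B extends the iteration, with a larger constant in the exponent, to Lipschitz forward-backward systems with additive noise and a Lipschitz decoupling field. The lower bounds do not apply to the Riccati method, to Newton's method, or to Krylov methods that adapt their weights through inner products over the network.

*Notation:* A graphon is a bounded symmetric measurable function on $[0,1]^2$, identified with its integral operator. Let $\mathcal H=(L^2[0,1])^n$ and $\mathcal X=L^\infty([0,T];\mathcal H)$, the latter with norm $\|\cdot\|_\infty$. For a matrix $D$ and an operator $\mathbb T$ on $L^2[0,1]$, $[D\mathbb T]$ denotes $D\otimes\mathbb T$. The identity operator is $\mathbb I$, and $\operatorname{spr}$ denotes the spectral radius.

## II. Preliminaries

### A. Forward-Backward Equations and the Riccati Equation

In the model of [1], an agent facing the local mean field $z$ has drift $Ax+Bu+Dz$ and additive noise. Its cost is

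$$\mathrm E\Big[\int_0^T\big(\|x-H(z+\eta)\|_Q^2+\|u\|_R^2\big)dt+\|x(T)-H(z(T)+\eta)\|_{Q_T}^2\Big].$$

We take all matrices constant, with $Q,Q_T\ge0$ and $R>0$. Let $S=BR^{-1}B^\top$ and let $\Pi$ solve $-\dot\Pi=A^\top\Pi+\Pi A-\Pi S\Pi+Q$ with $\Pi_T=Q_T$. Define

$$\mathbb A=[(A-S\Pi_t)\mathbb I],\qquad \mathbb F=\mathbb A+[D\mathbf M],\qquad \mathbb S=[S\mathbf M],$$

$$\mathbb Q=[(QH-\Pi_tD)\mathbb I],\qquad \mathbb G=-[Q_TH\mathbb I].$$

The equilibrium feedback at node $\vartheta$ is $u=-R^{-1}B^\top(\Pi_tx+\mathbf s_\vartheta)$, where

$$\dot{\mathbf z}=\mathbb F\mathbf z-\mathbb S\mathbf s,\qquad \mathbf z(0)\text{ given},\tag{1}$$

$$\dot{\mathbf s}=-\mathbb A^\top\mathbf s+\mathbb Q\mathbf z+QH\eta\mathbf 1,\qquad \mathbf s(T)=\mathbb G(\mathbf z(T)+\eta\mathbf 1).\tag{2}$$

The terminal condition is printed with the opposite sign in [1]. Our results hold with either sign, since Theorem 2 does not use it and all our examples have $Q=0$.

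The Riccati assumption of [1] is the following.

**(A1)** The equation below has a solution on $[0,T]$:

$$-\dot{\mathbb P}=\mathbb A^\top\mathbb P+\mathbb P\mathbb F-\mathbb P\mathbb S\mathbb P-\mathbb Q,\qquad\mathbb P(T)=\mathbb G.\tag{3}$$

A mild solution of (3) is bounded, hence unique and continuously differentiable in operator norm. Under (A1), equations (1)–(2) have a unique solution $(\mathbf z^*,\mathbf s^*)$ [1, Prop. 6].

A *sweep* $\mathbf s\mapsto\Psi(\mathbf s)$ solves (1) with input $\mathbf s$, and then solves (2) with the resulting $\mathbf z$. Thus $\Psi$ is the best response map. It is affine, and its linear part is $\mathbb Kv=y$, where

$$\dot z=\mathbb Fz-\mathbb Sv,\quad z(0)=0,\qquad \dot y=-\mathbb A^\top y+\mathbb Qz,\quad y(T)=\mathbb Gz(T).\tag{4}$$

Let $\phi_1,\phi_2$ be the evolution operators of $\mathbb F$ and $-\mathbb A^\top$. The contraction constant of [1] is

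$$\begin{aligned}\mathrm L_0={}&\sup_t\int_0^t\!\int_\tau^T\|\phi_1(t,\tau)\mathbb S\phi_2(\tau,q)\mathbb Q(q)\|\,dq\,d\tau\\&+\sup_t\int_0^t\|\phi_1(t,\tau)\mathbb S\phi_2(\tau,T)\mathbb G\|\,d\tau .\end{aligned}$$

### B. Classes of Games and Linear Schemes

**Definition 1 (Riccati Class).** Fix $T,b,\rho>0$ and write $\sigma=\|\mathbb S\|$. A game belongs to $\mathcal G(b,\rho)$ if (A1) holds and, for all $t$,

$$\|\mathbb A(t)\|\le b,\qquad\|\mathbb F(t)\|\le b,\qquad \sigma\|\mathbb Q(t)\|\le b^2,\qquad\sigma\|\mathbb P(t)\|\le\rho.$$

Every game satisfying (A1) belongs to such a class. Throughout, $\nu=1-e^{-2bT}$.

**Definition 2 (Linear Scheme).** A linear scheme with $m$ sweeps maps $\mathbf s^0\in\mathcal X$ to $\mathbf s^m$ by

$$\mathbf s^k=\mathbf s^0+\sum_{j<k}\mathbb W_{kj}\big(\Psi(\mathbf s^j)-\mathbf s^j\big),\qquad 1\le k\le m.\tag{5}$$

Each weight $\mathbb W_{kj}$ is a fixed bounded linear operator on $L^\infty([0,T];L^2[0,1])$, applied to each of the $n$ state coordinates. The scheme has *accuracy* $\varepsilon\in(0,1)$ on a game if $\|\mathbf s^m-\mathbf s^*\|_\infty\le\varepsilon\|\mathbf s^0-\mathbf s^*\|_\infty$ for all $\mathbf s^0$.

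This covers damping, fictitious play, momentum, Chebyshev and extragradient steps, and updates restricted to subintervals. The weights may also use the spectral projections of $\mathbf M$.

The errors satisfy $\mathbf s^k-\mathbf s^*=\mathbb E_k(\mathbf s^0-\mathbf s^*)$, where

$$\mathbb E_0=\mathbb I,\qquad\mathbb E_k=\mathbb I-\sum_{j<k}\mathbb W_{kj}(\mathbb I-\mathbb K)\mathbb E_j.\tag{6}$$

Recursion (6) makes sense even when (A1) fails. It shows that

$$\mathbb Kv=v\quad\Longrightarrow\quad\mathbb E_mv=v.\tag{7}$$

The two halves of (4), composed in the opposite order, have norm at most $\mathrm L_0$. Hence on $\mathcal G(b,\rho)$ the undamped iteration satisfies

$$\|\mathbb K^m\|\le Te^{2bT}(\rho+b^2T)\,\mathrm L_0^{\,m-1}.\tag{8}$$

## III. Lower Bounds for Linear Schemes

### A. Planar Games

Let $\mathbf M\ne0$. Let $\lambda_1$ be an eigenvalue of largest modulus, with normalized eigenfunction $\mathbf f_1$. Identify $\mathbb R^2$ with $\mathbb C$. The *planar game* with parameter $w\in\mathbb C$ is given by

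$$A=bI,\quad B=R=I,\quad D=Q=0,\quad Q_T=2bI,\quad Hx=(w/\lambda_1)x.$$

Each agent therefore tracks a rotated and rescaled copy of its terminal mean field. Here $\Pi_t=2bI$, $\mathbb A=\mathbb F=-b\mathbb I$, $\mathbb Q=0$ and $\sigma=|\lambda_1|$. Direct integration gives $\mathrm L_0=\nu|w|$ and

$$(\mathbb Kv)(t)=2bw\,e^{-b(T-t)}\int_0^Te^{-b(T-q)}\lambda_1^{-1}\mathbf Mv(q)\,dq.\tag{9}$$

On the eigenspace of $\mathbf M$ with eigenvalue $r\lambda_1$, where $r\in[-1,1]$, the solution of (3) at time $T-u$ is multiplication by $-p(u,r)/\lambda_1$, where

$$p(u,r)=\frac{2bw\,e^{-2bu}}{1-rw(1-e^{-2bu})}.\tag{10}$$

Indeed, $\partial_up=-2bp+rp^2$ and $p(0,r)=2bw$. So (A1) holds exactly when the denominator has no zero with $u\in[0,T]$ and $r\lambda_1$ in the spectrum of $\mathbf M$. The game lies in $\mathcal G(b,\rho)$ if $|p|\le\rho$ on $[0,T]\times[-1,1]$.

**Lemma 1 (Admissible Parameters).** *Let $\rho>2b$, and define $\delta$ by $2b\delta=\arcsin(2b/\rho)$. The planar game lies in $\mathcal G(b,\rho)$ in each of the following cases:*

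1. *$w$ is purely imaginary and $|w|\le\rho/(2b)$;*
2. *$w=w(\zeta):=(1-e^{-2b\zeta})^{-1}$ with $|\operatorname{Im}\zeta|=\delta$.*

*Proof.* In the first case the denominator of (10) has modulus at least one.

In the second case $p=2be^{-2bu}/(c-e^{-2b\zeta})$, where $c=1-r(1-e^{-2bu})\ge e^{-2bu}$. The number $e^{-2b\zeta}$ has argument $\pm2b\delta$, so its distance from $c$ is at least $c\sin(2b\delta)=2bc/\rho$. Hence $|p|\le\rho$. ∎

### B. The Number of Sweeps

**Theorem 1 (Lower Bound).** *Let $\mathbf M\neq0$, $L>1$ and $\rho\ge2bL/\nu$. Define $\tau\in(0,T)$ by $1-e^{-2b\tau}=\nu/L$. Suppose a linear scheme with $m$ sweeps has accuracy $\varepsilon$ on every planar game on $\mathbf M$ that lies in $\mathcal G(b,\rho)$ and has $\mathrm L_0\le L$. Then*

$$m\ge\frac78\exp\Big(\frac\pi2(\rho-2b)(T-\tau)\Big)\log\frac1\varepsilon.\tag{11}$$

The proof uses two classical facts (see, e.g., [15]).

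- *Bernstein's lemma.* A polynomial of degree at most $m$ that is bounded by $\varepsilon$ on $[-1,1]$ is bounded by $\varepsilon\varrho^m$ on and inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho$. In particular, it is bounded by $\varepsilon(1+\sqrt2)^m$ on the unit disc.
- *Two-constants theorem.* Let $f$ be holomorphic in a half-strip and continuous on its closure. Suppose $|f|\le C$ throughout and $|f|\le\varepsilon$ on the two long sides. Then $|f|\le\varepsilon^{1-\omega}C^{\omega}$, where $\omega$ is the harmonic measure of the short side.

*Proof.* The weights act identically on the two coordinates, so they are complex-linear. By (6) and (9), $\mathbb E_m=\mathbb E_m(w)$ is a polynomial in $w$ of degree at most $m$.

Let $v(t)=e^{-b(T-t)}\mathbf f_1$, so that $\|v\|_\infty=1$. Choose a complex-linear functional $\ell$ of norm one with $\ell(v)=1$, and put $q(w)=\ell(\mathbb E_m(w)v)$. Since $\mathbb Kv=w\nu v$, property (7) gives $q(1/\nu)=1$.

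Let $W=L/\nu$. By hypothesis, $|q(w)|\le\varepsilon$ for every $w$ in Lemma 1 with $|w|\le W$. These values include the segment $[-iW,iW]$. Bernstein's lemma therefore gives

$$|q(w)|\le\varepsilon(1+\sqrt2)^m\qquad\text{for }|w|\le W.$$

Consider the half-strip $\Omega=\{\operatorname{Re}\zeta>\tau,\ |\operatorname{Im}\zeta|<\delta\}$. On its closure, $|w(\zeta)|\le(1-e^{-2b\tau})^{-1}=W$. Thus $q(w(\zeta))$ is bounded by $\varepsilon(1+\sqrt2)^m$ on $\overline\Omega$, and by $\varepsilon$ on the long sides. At $\zeta=T\in\Omega$ it equals $q(1/\nu)=1$.

The harmonic measure of the short side is

$$\omega(\zeta)=\frac4\pi\operatorname{Re}\arctan e^{-\pi(\zeta-\tau)/(2\delta)}.$$

The two-constants theorem at $\zeta=T$ now yields

$$\log\frac1\varepsilon\le m\,\omega(T)\log(1+\sqrt2)\le\frac{4\log(1+\sqrt2)}\pi\,m\,e^{-\pi(T-\tau)/(2\delta)}.$$

Finally, $2b\delta\le\tan(2b\delta)$ gives $1/\delta\ge\sqrt{\rho^2-4b^2}\ge\rho-2b$, and $\pi/(4\log(1+\sqrt2))>7/8$. ∎

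**Remark 1 (Conditioning).** The exponential cost does not come from ill-conditioning. The operator $(\mathbb I-\mathbb K)^{-1}-\mathbb I$ is obtained from (9) by replacing $2bw$ with $e^{2bT}p(T,\mathbf M/\lambda_1)$. Hence every planar game in $\mathcal G(b,\rho)$ has $\|\mathbb K\|\le\rho/b$ and $\|(\mathbb I-\mathbb K)^{-1}\|\le1+e^{2bT}\rho/b$.

Within the planar family, linear schemes cannot be pushed beyond (A1) at any cost.

**Proposition 1 (Maximality of the Riccati Region).** *Let $\mathcal U\subset\mathbb C$ be the set of $w$ for which (A1) holds. Suppose the error norms of a sequence of linear schemes tend to zero locally uniformly on an open set $\mathcal O\supset\mathcal U$. Then $\mathcal O=\mathcal U$.*

*Proof.* By (10), $\mathcal U$ contains $0$ and every non-real number. Suppose $w\in\mathcal O\setminus\mathcal U$. Then $rw\nu\ge1$ for some eigenvalue $r\lambda_1$. The circle with diameter $[0,w]$ lies in $\mathcal O$, and the closed disc it bounds contains $w'=1/(r\nu)$. By the maximum principle the error norms at $w'$ tend to zero. But at $w'$ the operator (9) has eigenvalue one, which contradicts (7). ∎

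## IV. Optimality of Graded Damping

### A. Convergence under the Riccati Assumption

For a bounded measurable profile $\gamma:[0,T]\to\mathbb R$, consider the linear scheme

$$\mathbf s^{k+1}(t)=(1-\gamma(t))\,\mathbf s^k(t)+\gamma(t)\,\Psi(\mathbf s^k)(t).\tag{12}$$

Its error operator after $m$ sweeps is $\mathbb E^m$, where $\mathbb E=\mathbb I-\gamma(\mathbb I-\mathbb K)$. A node needs only its own mean field to perform the update.

**Theorem 2 (Graded Damping).** *Let $\kappa=\frac\pi2\rho+50b$ and $\gamma(t)=e^{-\kappa(T-t)}$. For every game in $\mathcal G(b,\rho)$, of any state dimension and on any graphon,*

$$\|\mathbb E^m\|\le\Lambda\Big(1-\tfrac12e^{-\kappa T}\Big)^m,\qquad\Lambda=2(\kappa/b)^2e^{2\kappa T}.$$

We bound the resolvent of $\mathbb E$ by means of two lemmas. The first shows that, at each spectral parameter, the damping acts almost like a switch that turns the coupling on at some time $t_*$. The second uses (A1) to control the game started at $t_*$. All spaces in this subsection are complexified.

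**Lemma 2 (Switching Time).** *Let $\xi\in\mathbb C$ satisfy $|\xi|\ge1-\frac12e^{-\kappa T}$, and put $\theta=\gamma/(\gamma+\xi-1)$. Then $|\theta|\le2$. Moreover, there is $t_*\in[0,T]$ such that $h=\theta-1_{[t_*,T]}$ satisfies*

$$|h(t)|\le6e^{-\kappa|t-t_*|}\ \text{ a.e.},\qquad\Big|\int_0^Th\,dt\Big|\le\frac\pi{2\kappa}.$$

The proof is given in Appendix A.

**Lemma 3 (A Priori Estimate).** *With $\theta$ as in Lemma 2, if $v,g\in\mathcal X$ satisfy $v=\theta\mathbb Kv+g$, then $\|v\|_\infty\le(\kappa/b)^2e^{5bT}\|g\|_\infty$.*

*Proof.* If $\sigma=0$, then $\mathbb K=0$ and the claim is clear. Otherwise replace $(\mathbb S,\mathbb Q,\mathbb G,\mathbb P)$ by $(\mathbb S/\sigma,\sigma\mathbb Q,\sigma\mathbb G,\sigma\mathbb P)$. This preserves $\mathbb K$ and (3), so we may assume $\sigma=1$.

Let $(z,y)$ solve (4), so that $v=\theta y+g$. A subscript $*$ denotes evaluation at $t_*$. Write

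$$\bar g=\|g\|_\infty,\qquad r=|t-t_*|,\qquad N=b\|z_*\|+\|y_*\|+\bar g.$$

*Step 1: growth away from $t_*$.* Since $|\theta|\le2$, we have $b\|\dot z\|+\|\dot y\|\le3b(b\|z\|+\|y\|+\bar g)$. Grönwall's inequality gives

$$\|y(t)\|+\bar g\le Ne^{3br},\qquad\|y(t)-y_*\|\le N(e^{3br}-1).\tag{13}$$

*Step 2: the interval $[0,t_*]$.* Here $\theta=h$, so

$$z_*=-\int_0^{t_*}\phi_1(t_*,t)\,\mathbb S(hy+g)\,dt.\tag{14}$$

Using $\|\phi_1(t_*,t)\|\le e^{br}$, Lemma 2 and (13), we obtain

$$b\|z_*\|\le\frac{6b}{\kappa-4b}N+e^{bT}\bar g\le\frac{7b}\kappa N+e^{bT}\bar g.\tag{15}$$

*Step 3: the interval $[t_*,T]$.* Here $\theta=1+h$. By (3) and (4), the function $\psi=y-\mathbb Pz$ satisfies

$$\dot\psi=-(\mathbb A^\top-\mathbb P\mathbb S)\psi+\mathbb P\mathbb S(hy+g),\qquad \psi(T)=0.$$

Let $\dot{\mathbb U}=\mathbb U(\mathbb A^\top-\mathbb P\mathbb S)$ with $\mathbb U_*=\mathbb I$, and put $\mathbb V=\mathbb U\mathbb P$. Then $\psi_*=-\int_{t_*}^T\mathbb V\mathbb S(hy+g)\,dt$. For $t<t_*$, set $\mathbb V(t)=\mathbb P_*\phi_1(t_*,t)$. Since $y_*=\psi_*+\mathbb P_*z_*$, equation (14) gives

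$$y_*=-\int_0^T\mathbb V\mathbb S(hy+g)\,dt.\tag{16}$$

By (3), on $[t_*,T]$ the pair $(\mathbb U,\mathbb V)$ solves a linear system whose coefficients do not involve $\mathbb P$:

$$\dot{\mathbb U}=\mathbb U\mathbb A^\top-\mathbb V\mathbb S,\qquad\dot{\mathbb V}=\mathbb U\mathbb Q-\mathbb V\mathbb F.$$

Thus $b\|\dot{\mathbb U}\|+\|\dot{\mathbb V}\|\le2b(b\|\mathbb U\|+\|\mathbb V\|)$, and

$$\|\mathbb V(t)\|\le(b+\rho)e^{2br},\qquad\|\mathbb V(t)-\mathbb P_*\|\le(b+\rho)(e^{2br}-1).\tag{17}$$

The same bounds hold for $t<t_*$, because $\|\phi_1(t_*,t)-\mathbb I\|\le e^{br}-1$.

*Step 4: closing the estimate.* By (13) and (17),

$$\|\mathbb V\mathbb Sy-\mathbb P_*\mathbb Sy_*\|\le(b+\rho)N(e^{5br}-1).$$

In (16), split off the term $\mathbb P_*\mathbb Sy_*\int_0^T h\,dt$. Lemma 2 then gives

$$\|y_*\|\le\frac{\pi\rho}{2\kappa}N+\frac{60b(b+\rho)}{\kappa(\kappa-5b)}N+\Big(1+\frac\rho b\Big)e^{2bT}\bar g.$$

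Since $b+\rho\le\frac23(\kappa-5b)$, the middle term is at most $40bN/\kappa$. Adding (15) and $\bar g$, and using $\kappa=\frac\pi2\rho+50b$, we find

$$N\le\Big(1-\frac{3b}\kappa\Big)N+\Big(3+\frac\rho b\Big)e^{2bT}\bar g.$$

Hence $N\le\frac13(\kappa/b)^2e^{2bT}\bar g$. By (13), $\|v\|_\infty\le2Ne^{3bT}$, which proves the claim. ∎

*Proof of Theorem 2.* Let $\xi$ be as in Lemma 2. The equation $(\xi-\mathbb E)v=f$ is equivalent to $v=\theta\mathbb Kv+\theta f/\gamma$. As $|\theta/\gamma|\le2e^{\kappa T}$, Lemma 3 gives $\|v\|_\infty\le\Lambda\|f\|_\infty$. So no such $\xi$ is an approximate eigenvalue of $\mathbb E$.

A spectral point of maximal modulus is always an approximate eigenvalue. Hence every such $\xi$ lies in the resolvent set, with $\|(\xi-\mathbb E)^{-1}\|\le\Lambda$. The result follows from Cauchy's formula for $\mathbb E^m$ on the circle $|\xi|=1-\frac12e^{-\kappa T}$. ∎

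### B. Optimal Complexity

**Corollary 1 (Sharp Exponent and Threshold).** *Let $\mathbf M\ne0$ and $\rho>2b/\nu$. Let $m^*$ be the least number of sweeps of a linear scheme that has accuracy $\varepsilon$ on all games on $\mathbf M$ in $\mathcal G(b,\rho)$. Then*

$$\frac16e^{-\pi bT}\,e^{\pi\rho T/2}\log\frac1\varepsilon\ \le\ m^*\ \le\ \Big\lceil2e^{50bT}\,e^{\pi\rho T/2}\log\frac\Lambda\varepsilon\Big\rceil.$$

*Now restrict to games with $\mathrm L_0\le L$, and let $\rho\to\infty$ with $b,T,L,\varepsilon$ fixed. The least number of sweeps is $O(\log\rho)$ if $L<1$, and $e^{\Theta(\rho)}$ if $L>1$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, take $L=\rho\nu/(2b)$ in Theorem 1. Then

$$\tau=\frac1{2b}\log\frac\rho{\rho-2b}\le\frac1{\rho-2b},$$

and $\frac78e^{-\pi/2}>\frac16$. The last assertion follows from (8) when $L<1$, and from Theorems 1 and 2 when $L>1$. ∎

## V. Damping Tuned to a Known Game

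In Theorem 1 the weights cannot depend on $H$. For the iteration (12), a single game already defeats every profile, with a cost governed by the spectrum of the graphon.

**Theorem 3 (Spectral Lower Bound).** *Let $\|\mathbf M\|=\lambda_1>\dots>\lambda_d>0$ be eigenvalues of $\mathbf M$, and suppose $\beta:=5b\lambda_1/(\rho\nu\lambda_d)\le3/4$. There is a planar game on $\mathbf M$ in $\mathcal G(b,\rho)$ such that, for every bounded measurable $\gamma:[0,T]\to\mathbb R$,*

$$1-\operatorname{spr}(\mathbb E)\le2\beta^{2d}\prod_{j=1}^{d-1}\frac{\lambda_j\lambda_{j+1}}{(\lambda_j-\lambda_{j+1})^2}.\tag{18}$$

*Proof.* Take $w=\frac{2\lambda_1}{\nu\lambda_d}e^{-i\varphi}$ with $\varphi=\arcsin(4\beta/5)$, so that $\tan\varphi\le\beta$. The denominator in (10) has modulus at least $\sin\varphi=2b|w|/\rho$. Hence the game lies in $\mathcal G(b,\rho)$. Write

$$\frac{\lambda_1}{\lambda_jw}=x_j+i\delta_j.$$

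Then $x_j$ is proportional to $1/\lambda_j$, $0<x_1<\dots<x_d\le\nu/2$, and $0<\delta_j\le\beta x_j$.

Let $\Delta=1-\operatorname{spr}(\mathbb E)$. We may assume $\Delta>0$. If $c$ is in the essential range of $\gamma$, then $1-c$ is an approximate eigenvalue of $\mathbb E$. To see this, test on $1_J\mathbf f_1$, where $J$ has small positive measure and $\gamma$ is close to $c$ on $J$, and use (9). It follows that $\Delta\le\gamma\le2$ almost everywhere.

Write $\langle f\rangle=\int_0^T2be^{-2b(T-t)}f(t)\,dt$, and let $F(\mu)=\langle\gamma/(\gamma+\mu)\rangle$. Let $\mathbf f_j$ be an eigenfunction for $\lambda_j$. If $F(\mu)=x_j+i\delta_j$ with $\operatorname{Re}\mu\ge0$, then (9) shows that

$$\frac\gamma{\gamma+\mu}\,e^{-b(T-t)}\mathbf f_j$$

is an eigenvector of $\mathbb E$ with eigenvalue $1+\mu$. This is impossible, since $|1+\mu|\ge1$. So $F$ omits the values $x_j+i\delta_j$ on the closed right half-plane.

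For $\omega\ge0$ we have $F(\pm i\omega)=X(\omega)\mp iY(\omega)$, where

$$X(\omega)=\Big\langle\frac{\gamma^2}{\gamma^2+\omega^2}\Big\rangle,\qquad Y(\omega)=\langle k_\omega\rangle,\qquad k_\omega=\frac{\gamma\omega}{\gamma^2+\omega^2}.$$

The function $X$ decreases strictly from $\nu$ to $0$, and $Y>0$ on $(0,\infty)$. Thus $F$ maps the extended imaginary axis bijectively onto a Jordan curve. By the argument principle, $F$ takes every value inside this curve in the right half-plane. Defining $\omega_j$ by $X(\omega_j)=x_j$, we conclude that $Y(\omega_j)<\delta_j$.

The bounds $\Delta\le\gamma\le2$ now give

$$x_1\le\frac{2\delta_1}{\omega_1},\qquad\nu-x_d\le\frac{\omega_d\delta_d}\Delta.$$

The integrand of $X(\omega_{j+1})-X(\omega_j)$ lies in $[0,1]$ and is at most $(\omega_j/\omega_{j+1})k_{\omega_j}k_{\omega_{j+1}}$. It is therefore at most the square root of that expression. The Cauchy–Schwarz inequality yields

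$$(x_{j+1}-x_j)^2\le\frac{\omega_j}{\omega_{j+1}}\,\delta_j\delta_{j+1}.$$

When these $d+1$ inequalities are multiplied, the $\omega_j$ cancel:

$$\Delta\le2\,\frac{\delta_1}{x_1}\,\frac{\delta_d}{\nu-x_d}\prod_{j<d}\frac{\delta_j\delta_{j+1}}{(x_{j+1}-x_j)^2}.$$

Since $\nu-x_d\ge x_d$, this implies (18). ∎

**Remark 2 (Number of Distinct Eigenvalues).** In the Riccati method of [1], each further distinct eigenvalue adds one matrix equation. For a fixed graphon, each further positive eigenvalue multiplies the lower bound on the cost of (12) by a factor of order $\rho^2$.

## VI. Examples

### A. Example 1: The Uniform Attachment Graphon

The graphon $1-\max(x,y)$ has eigenvalues $\lambda_j=4/(\pi^2(2j-1)^2)$ [1, Prop. 8]. The $j$th factor in the product (18) is $(4j^2-1)^2/(64j^2)\le d^2/4$.

Let $\rho$ be large enough that $d=\lfloor(\rho\nu/(30b))^{1/3}\rfloor\ge2$. Then $\beta\le2/(3d)$, and (18) gives $1-\operatorname{spr}(\mathbb E)\le9^{1-d}$. Since $\|\mathbb E^m\|\ge\operatorname{spr}(\mathbb E)^m$, on the game of Theorem 3 every profile needs at least

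$$\tfrac12\,9^{d-1}\log(1/\varepsilon)=e^{\Omega(\rho^{1/3})}\log(1/\varepsilon)$$

sweeps, for fixed $b$ and $T$.

### B. Example 2: Block Models

Let $d=\lfloor\rho\nu/(60b)\rfloor\ge2$. Let $\mathbf M$ equal one on $d$ diagonal blocks, with lengths proportional to $2d-1,2d-2,\dots,d$, and zero elsewhere. Its nonzero eigenvalues are the block lengths.

Here $\beta\le1/(6d)$, and each factor in the product (18) is at most $4d^2$. Again $1-\operatorname{spr}(\mathbb E)\le9^{1-d}$. So on one fully known game, every profile needs $e^{\Omega(\rho)}\log(1/\varepsilon)$ sweeps.

### C. Example 3: Failure of Scalar Weights

Constant damping, fictitious play, momentum and Chebyshev iterations all use weights that are real numbers. No number of such steps suffices on the Riccati class.

**Proposition 2.** *Let $\mathbf M\equiv1$. There is $\rho_0=\rho_0(b,T)$ such that every scheme (5) whose weights are real numbers has $\|\mathbb E_m\|\ge1$ on some two-state game in $\mathcal G(b,\rho_0)$.*

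*Proof.* Take $A=\operatorname{diag}(b,b/2)$, $Q_T=2A$, $B=R=I$ and $D=Q=0$. Then $\Pi_t=2A$. Let $\Gamma(u)=\int_0^ue^{-2Aq}dq$. For $c\in[0,4]$, choose $H$ so that

$$G:=-Q_TH=-\Gamma(T)^{-1}J_c,\qquad J_c=\begin{pmatrix}0&-c\\1&c\end{pmatrix}.$$

On $\ker\mathbf M$, equation (3) is linear. On constant functions, its solution at time $T-u$ is $e^{-Au}G(I+\Gamma(u)G)^{-1}e^{-Au}$.

Write $\Gamma(u)\Gamma(T)^{-1}=\operatorname{diag}(g_1,g_2)$. For $0<u<T$ we have $0<g_2<g_1<1$, because $g_1/g_2=(1+e^{-bu})/(1+e^{-bT})$. Hence

$$\det(I+\Gamma(u)G)=1-cg_2(1-g_1)>1-4g_2(1-g_2)\ge0.$$

The determinant equals one at $u=0$ and $u=T$. By compactness, all these games lie in one class $\mathcal G(b,\rho_0)$.

On the functions $e^{-A(T-t)}x\mathbf 1$, the operator $\mathbb K$ acts as $\Gamma(T)^{-1}J_c\Gamma(T)$. As $c$ ranges over $[0,4]$, the eigenvalues of $J_c$ fill the circle $|k-1|=1$. With scalar weights, $\mathbb E_m=q(\mathbb K)$ for a polynomial $q$ with $q(1)=1$. By the maximum principle, $|q|\ge1$ somewhere on that circle. ∎

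## VII. Conclusion

The fixed point method of [1] extends to every Riccati-solvable game once the damping is graded along the horizon. Among linear schemes with fixed weights, the worst-case cost has order $e^{\pi\rho T/2}$ per digit of accuracy, and memory or momentum does not reduce this order. The value $\mathrm L_0=1$ separates logarithmic from exponential dependence on $\rho$. The optimal dependence on $b$, lower bounds for tuned node-dependent damping, and the sharp exponent for the nonlinear systems of Appendix B remain open.

## Appendix A: Proof of Lemma 2

Let $\gamma_0=e^{-\kappa T}$ and $\mu=\xi-1$. Then

$$|\gamma+\mu|\ge|\xi|-(1-\gamma)\ge\gamma-\gamma_0/2\ge\gamma/2,$$

so $|\theta|\le2$.

The function $\alpha(t)=(\gamma(t)+\mu)/\xi=1-(1-\gamma(t))/\xi$ satisfies $|\alpha-1|<1$, $\alpha(T)=1$ and $\dot\alpha/\alpha=\kappa\theta$. Its initial value $\alpha_0$ satisfies

$$\operatorname{Re}\alpha_0\ge1-\frac{1-\gamma_0}{1-\gamma_0/2}\ge\frac{\gamma_0}2.$$

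Choose $t_*$ so that $\gamma_*=\gamma(t_*)$ is the point of $[\gamma_0,1]$ nearest to $|\alpha_0|$. With the principal logarithm,

$$\kappa\int_0^Th\,dt=-\log(\alpha_0/\gamma_*).$$

If $\gamma_*=|\alpha_0|$, this has modulus $|\arg\alpha_0|<\pi/2$. Otherwise, either $\gamma_0/2\le\operatorname{Re}\alpha_0\le|\alpha_0|<\gamma_0$, or $1<|\alpha_0|<2\cos\arg\alpha_0$. In both cases $|\alpha_0|/\gamma_*\in[\frac12,2]$ and $|\arg\alpha_0|\le\pi/3$. The modulus is then at most $\big((\log2)^2+\pi^2/9\big)^{1/2}<\pi/2$.

It remains to prove the pointwise bound. Suppose first that $t>t_*$. Then $\gamma_*<1$, so $|\alpha_0|\le\gamma_*$, and $h=-\mu/(\gamma+\mu)$.

- If $|\xi|\le2$, then $|\mu|\le|\xi\alpha_0|+\gamma_0\le3\gamma_*$, and so $|h|\le6\gamma_*/\gamma$.
- If $|\xi|>2$, then $\gamma_*\ge|\alpha_0|\ge\frac12$, and so $|h|\le3\le6\gamma_*/\gamma$.

Suppose now that $t<t_*$. Then $\gamma_*>\gamma_0$, so

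$$\gamma_*\le|\alpha_0|\le2|\gamma_0+\mu|\le2(|\gamma+\mu|+\gamma)\le6|\gamma+\mu|.$$

Hence $|h|=|\theta|\le6\gamma/\gamma_*$. ∎

## Appendix B: Nonlinear Systems

On a filtered probability space carrying a Brownian motion $\mathsf W$, let $\mathcal H_t=L^2(\mathcal F_t;\mathbb R^n)$. Consider

$$\begin{aligned}X_t&=x+\int_{t_0}^tf_u(X_u,Y_u)\,du+\Sigma(\mathsf W_t-\mathsf W_{t_0}),\\ Y_t&=\mathrm E\Big[G(X_T)+\int_t^Tg_u(X_u,Y_u)\,du\,\Big|\,\mathcal F_t\Big].\end{aligned}\tag{19}$$

The maps $f_t,g_t:\mathcal H_t^2\to\mathcal H_t$ and $G:\mathcal H_T\to\mathcal H_T$ act on random variables. They may therefore include mean field couplings, and graphon couplings through an $\mathcal F_0$-measurable node label. Assume

$$\|f_t(x,y)-f_t(x',y')\|\le b\|x-x'\|+\|y-y'\|,$$

$$\|g_t(x,y)-g_t(x',y')\|\le b^2\|x-x'\|+b\|y-y'\|.$$

A *path* is a bounded measurable map $t\mapsto X_t\in\mathcal H_t$. The maps $f$, $g$, and $U$ below, are assumed to send paths to paths.

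**(A1′)** There are $\rho$-Lipschitz maps $U_t:\mathcal H_t\to\mathcal H_t$ with $U_T=G$ such that, for every $t_0$ and every $x\in\mathcal H_{t_0}$, system (19) has a solution with $Y_t=U_t(X_t)$ on $[t_0,T]$.

Fix $t_0=0$ and $x$, and let $Y^*$ be the backward component of this solution. For a path $s$, let $X^s$ solve the forward equation with $s$ in place of $Y$. Let $\Psi(s)$ solve the backward equation with $X=X^s$. Define the defect $d(s)_t=s_t-U_t(X_t^s)$, and write $\|v\|_2^2=\int_0^T\|v_t\|^2dt$.

**Theorem 4 (Nonlinear Graded Damping).** *Under the assumptions above, including (A1′), let $\kappa=8\rho+2b$ and $\gamma(t)=e^{-\kappa(T-t)}$. From every initial path $s^0$, the iteration (12) satisfies*

$$\|s^m-Y^*\|_2\le e^{(b+\rho)T}\Big(1-\tfrac12e^{-\kappa T}\Big)^{m/2}\|d(s^0)\|_2.$$

*Proof.* Fix $s$, and write $X=X^s$, $d=d(s)$ and $r_t=\Psi(s)_t-U_t(X_t)$. Let $(\bar X,\bar Y)$ be the solution in (A1′) started from $(t,X_t)$. Grönwall's inequality gives

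$$\|X_u-\bar X_u\|\le\int_t^ue^{(b+\rho)(u-q)}\|d_q\|\,dq.\tag{20}$$

Comparing the backward equations for $\Psi(s)$ and $\bar Y$ on $[t,t+\tau]$, we obtain

$$\|r_t\|\le e^{b\tau}\Big(\|r_{t+\tau}\|+(\rho+b^2\tau)e^{(b+\rho)\tau}\int_t^{t+\tau}\|d_q\|\,dq\Big).$$

Iterate this over a uniform mesh of $[t,T]$, use $r_T=0$, and let the mesh size tend to zero. The result is

$$\|r_t\|\le\rho\int_t^Te^{b(q-t)}\|d_q\|\,dq.$$

The next iterate is $s^+=s+\gamma(r-d)$. Hence $Z_t=U_t(X_t^{s^+})-U_t(X_t)$ satisfies

$$\|Z_t\|\le\rho\int_0^te^{b(t-q)}\gamma(q)\|r_q-d_q\|\,dq.$$

Let $\|v\|_\gamma=\|\gamma^{1/2}v\|_2$. Since $\rho/(\kappa/2-b)=\frac14$, Young's convolution inequality gives

$$\|r\|_\gamma\le\tfrac14\|d\|_\gamma,\qquad\|Z/\gamma\|_\gamma\le\tfrac14\|r-d\|_\gamma\le\tfrac5{16}\|d\|_\gamma.$$

Now $d(s^+)=(1-\gamma)d+\gamma(r-Z/\gamma)$. By convexity,

$$\|d(s^+)\|_2^2\le\|d\|_2^2-\Big(1-\tfrac{81}{256}\Big)\|d\|_\gamma^2\le\Big(1-\tfrac12e^{-\kappa T}\Big)\|d\|_2^2.$$

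Finally, (20) with $t=0$ and Young's inequality give $\|s-Y^*\|_2\le e^{(b+\rho)T}\|d(s)\|_2$ for every path $s$. ∎
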